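# Nested Lattice Codes With $\Lambda_c\subseteq 2\Lambda$: The Worst-Case Leakage Is 0.811 Bit per Channel Use for the Better Jamming Sign

Claude

*Autonomous unpublished manuscript*

### Abstract

He and Yener showed that the real sum or difference of two independent, uniformly chosen nested lattice codewords reveals at most one bit per channel use about either message. We show that the worst case depends on the elements of order two in the message group. Consider a code in $N$ dimensions with any fixed dithers, and let ties in the modulus operation be broken lexicographically. If the message group $G$ has $2^r$ elements of order at most two, then the leakage, averaged over the two signs, is at most $\min\{\log_2|G|,\,N-(1-\eta)r\}$ bits. Here $\eta=0.8112\ldots$ is the binary entropy of $1/4$. For every feasible $N$, $|G|$ and $r$, some code attains this bound to within $O(\sqrt N)$ bits under both signs. In particular, when the coarse lattice lies in twice the fine lattice, one choice of the jammer's sign always leaks at most $\eta$ bit per channel use, and no smaller constant is valid. The upper bound applies the polynomial method to the carries of lattice addition. With uniform random dithers, it gives the bound $\eta$ for every nested lattice code and either sign.

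## I. INTRODUCTION

Information theoretic secrecy measures what an eavesdropper with unlimited computing power learns about a message [1]–[3]. In a Gaussian channel, a second transmitter can reduce this amount by jamming [4]. He and Yener [5] showed that the jamming is far more useful at high power when the message and the jamming signal come from the same lattice code.

Their analysis rests on a *representation theorem*: the real sum of two $N$-dimensional codewords is determined by their modulus sum and a carry that takes at most $2^N$ values. The modulus sum is independent of the message, so at most one bit leaks per channel use. A related count appears in [6]. The bound requires nothing of the lattices or of the dithers.

Smaller leakage is known under additional hypotheses. For asymptotically good coarse lattices with random dithers, a Gaussian approximation gives about half a bit; see, for example, [7]. Randomizing over the whole lattice can remove the leakage altogether [8]. Neither approach applies to an arbitrary given code with fixed dithers, such as a Voronoi constellation [9].

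This leads us to ask what the *algebra* of a nested lattice code guarantees about its leakage when nothing is known about its geometry. Consider the codes with $\Lambda_c=2\Lambda$, whose message group is $(\mathbf Z/2)^N$. Their rate is exactly one bit, so the representation theorem guarantees no secrecy. Can such a code leak essentially its whole message?

*Our first contribution is an upper bound in which each independent element of order two in the message group saves $0.1887$ bit.*

The bound holds for the average of the leakages of the sum and the difference, with ties broken lexicographically. It therefore holds for one of the two signs available to the jammer, and for both when the jamming codebook is symmetric. To prove it, we assign a weight to each carry, defined as the degree of a polynomial over $\mathbf F_2$. We then show that the carries of the sum and of the difference cannot both be heavy on average.

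*Our second contribution is a family of codes that meets the bound up to $O(\sqrt N)$ bits.*

This determines the worst case, to first order, for every dimension, codebook size and number of elements of order two. For $\Lambda_c=2\Lambda$, the values of the sign-averaged leakage per channel use have closure exactly $[0.5,\,0.8112\ldots]$.

Several ideas are borrowed. Splitting the degree of $f(\alpha+\beta)$ between its two arguments is the idea of Croot, Lev and Pach [10]; see also [11]. The closest precedent for our Lemma 2 is Ellenberg's work on sumsets [12], which combines this idea with Meshulam's use of leading entries [13]. The lemma is also in the spirit of Strassen's support functionals [14]. Passing to the sum and difference, coupled modulo twice the lattice, is the device behind Riemann's theta identities and [15]. Our construction draws on random number partitioning [16] and channel resolvability [17].

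Section II states a weighted form of the representation theorem. Section III defines the leakage and gives the main result. Section IV proves the bounds valid for all codes. Section V presents the extremal codes and compares them with integer lattice codes. Section VI treats random dithers and large nesting ratios, and Section VII concludes. The longer proofs are in the appendices.

## II. A WEIGHTED REPRESENTATION THEOREM

Logarithms are to base 2. We write $h_2$ for binary entropy, $h$ for differential entropy, and $\eta=h_2(1/4)$.

Let $\Lambda_c\subseteq\Lambda$ be full-rank lattices in $\mathbf R^N$. Let $G=\Lambda/\Lambda_c$, and let $\mathcal V$ be the closed Voronoi cell of $\Lambda_c$. We denote by $x\bmod\Lambda_c$ the shortest vector of $x+\Lambda_c$. If there are several, we take the lexicographically smallest. Given dithers $d_1,d_2\in\mathbf R^N$ and independent uniform messages $u_1,u_2\in G$, put

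$$X_i=(u_i+d_i)\bmod\Lambda_c,\qquad S_\pm=X_1\pm X_2. \tag{1}$$

Define

$$\Gamma=\Lambda_c\cap2\Lambda,\qquad E=\Gamma/2\Lambda_c\cong\mathbf F_2^r. \tag{2}$$

Halving maps $E$ isomorphically onto $\{u\in G:2u=0\}$. We call $r$ the *2-rank* of the code. The index of $\Gamma$ in $\Lambda_c$ is $2^{N-r}$, so $r=N$ exactly when $\Lambda_c\subseteq2\Lambda$.

We call the dithers *generic* if the numbers $\|x_1\|^2+\|x_2\|^2$ are distinct for distinct pairs in $(\Lambda+d_1)\times(\Lambda+d_2)$. This excludes only a countable union of hyperplanes.

*Definition 1:* Let $A:E\to\mathbf R$ be injective and let $\alpha\in E$. Then $\deg(A,\alpha)$ is the least degree of a polynomial $f:E\to\mathbf F_2$ such that

$$f(\alpha)=1,\qquad f(\beta)=0\ \text{ whenever }A(\beta)<A(\alpha). \tag{3}$$

For $s\in\mathbf R^N$, let $A_s(\alpha)=\min_{a\in\alpha}\|s+a\|^2$. When $A_s$ is injective, the *weight* of $s$ is $w(s)=\deg(A_s,0)$.

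The degree of a polynomial does not depend on the basis of $E$ and is unchanged by translations.

A coset $\sigma$ of $\Gamma$ splits into $2^r$ cosets of $2\Lambda_c$. We call the set of their shortest vectors the *list* of $\sigma$.

*Theorem 1:* Suppose that the dithers are generic.

1) For either sign, $S_\pm$ belongs to the list of $S_\pm+\Gamma$. This list has $2^r$ points, and exactly $\binom rk$ of them have weight $k$.
2) There is a function $B$ of $(u_1,u_2)$, with the binomial distribution of parameters $r$ and $1/2$, such that

$$w(S_+)+w(S_-)\le B. \tag{4}$$

*Proof:* See Appendix A. ∎

*Remark 1:* Part 1 recovers the count of [5], since the modulus sum leaves $2^{N-r}$ choices of coset and $2^r$ choices within the list. Part 2 supplies the improvement. A uniform point of a list has mean weight $r/2$, whereas $S_+$ and $S_-$ *together* have mean weight at most $r/2$. □

*Remark 2:* For $\Gamma=\Lambda_c=\mathbf Z^N$, the weight counts the coordinates in which a carry occurs. The number $1/4$ in $\eta$ is then the familiar carry frequency of balanced digits [18], [19]. Definition 1 extends this count to lattices with no preferred coordinates. □

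## III. THE LEAKAGE OF A NESTED LATTICE CODE

### A. Model and Metric

In the Gaussian wiretap channel with a cooperative jammer of [5], the eavesdropper knows the dithers and observes $S_+$ or $S_-$ in noise. As in [5], we give it the noiseless signal and define

$$L_\pm=I(u_1;S_\pm),\qquad \bar L=\tfrac12(L_++L_-). \tag{5}$$

Both $X_2$ and $S_\pm\bmod\Lambda_c$ are uniform on sets of size $|G|$. Hence

$$L_\pm=H(S_\pm)-\log|G|=H(S_\pm\mid S_\pm\bmod\Lambda_c). \tag{6}$$

The bound of [5] is $L_\pm\le N$.

### B. The Role of the Sign

The jammer can send $-X_2$ in place of $X_2$ at no cost in power. It can thus obtain the leakage $\min(L_+,L_-)\le\bar L$. If its codebook has a center of symmetry, then $L_+=L_-=\bar L$.

The average has a second meaning. The pair $(S_+,S_-)$ determines both messages and has entropy $2\log|G|$. By (6),

$$2\bar L=I(S_+;S_-). \tag{7}$$

### C. Main Result

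Let $\varepsilon_N=2\sqrt N+4\log N+5$.

*Theorem 2:* For every nested pair of 2-rank $r$ and all dithers, with ties broken lexicographically,

$$\frac r2\le\bar L\le\min\{\log|G|,\ N-(1-\eta)r\}. \tag{8}$$

Conversely, let $N\ge2$ and suppose that the triple $(N,|G|,r)$ occurs for some nested pair. Then there are a nested pair with the same triple, and dithers, such that

$$L_+=L_-\ge\min\{\log|G|,\ N-(1-\eta)r\}-\varepsilon_N-1. \tag{9}$$

We prove (8) in Section IV and (9) in Section V, where we also derive the following corollary.

*Corollary 1:* Over all dimensions, all pairs with $\Lambda_c\subseteq2\Lambda$ and all dithers,

$$\sup\frac{\min(L_+,L_-)}N=\sup\frac{\bar L}N=\eta. \tag{10}$$

For the pairs with $\Lambda_c=2\Lambda$, the closure of the set of values of $\bar L/N$ is $[1/2,\eta]$.

*Remark 3:* Let $\Lambda_c\subseteq2\Lambda$ and $R=\frac1N\log|G|$. Suppose that, under the better sign, the intended receiver decodes $u_1$ with error probability $P_e$. By Fano's inequality and [3], the secrecy rate $[(1-P_e)R-\eta-1/N]^+$ is achievable. For $\Lambda_c=2\Lambda$ this tends to $0.1887\ldots$ as $P_e\to0$ and $N\to\infty$. The one-bit bound gives zero. □

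## IV. BOUNDS FOR ALL CODES

We first reduce to generic dithers. Let $e=(\epsilon,\epsilon^2,\ldots,\epsilon^N)$. Because ties are broken lexicographically and there are finitely many codewords, for small $\epsilon>0$ each codeword $x$ makes $x+e$ the unique shortest vector of its coset. This property survives any sufficiently small further shift. Hence there are generic dithers whose codebooks are translates of the given ones, and translation does not change $L_\pm$.

The bound $L_\pm\le\log|G|$ is immediate. By (6) and the index of $\Gamma$ in $\Lambda_c$,

$$L_\pm\le N-r+H(S_\pm\mid S_\pm+\Gamma). \tag{11}$$

If $r=0$, the last term vanishes. Otherwise put $p_\pm=\mathbb E\,w(S_\pm)/r$. By part 1 of Theorem 1, we can label each list bijectively by $\{0,1\}^r$ so that the weight of a point is the Hamming weight of its label. Let $(T_1,\ldots,T_r)$ be the label of $S_\pm$. Then

$$H(S_\pm\mid S_\pm+\Gamma)\le\sum_{j=1}^rh_2(\Pr(T_j=1))\le r\,h_2(p_\pm). \tag{12}$$

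Part 2 gives

$$p_++p_-\le\tfrac12. \tag{13}$$

Since $h_2$ is concave and is increasing on $[0,1/2]$, we obtain

$$\bar L\le N-r+r\,h_2\!\left(\frac{p_++p_-}2\right)\le N-r+r\eta. \tag{14}$$

For the lower bound, note that $S_+-S_-\in2\Lambda+2d_2$. The class of $S_+$ modulo $2\Lambda+\Lambda_c$ is therefore a function of $S_-$ as well as of $S_+$. It is uniform on $|G/2G|=2^r$ values. By (7), $2\bar L\ge r$. This proves (8). ∎

*Remark 4:* If $\Lambda_c\subseteq2\Lambda$, even the worse sign leaks less than $0.99N$ bits. For independent discrete variables, $H(X+Y)\le3H(X-Y)-H(X)-H(Y)$ [20]. This gives $L_\pm\le3L_\mp$. Suppose that $L_\pm\ge0.99N$. Then (11) and (12) give $h_2(p_\pm)\ge0.99>h_2(0.44)$ and $h_2(p_\mp)\ge0.33>h_2(0.06)$, contradicting (13). □

## V. EXTREMAL CODES AND COMPARISON WITH INTEGER LATTICE CODES

### A. Codes With a Prescribed Message Group

For a positive integer $q$, define

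$$g(q)=\frac1q\sum_{j=0}^{q-1}h_2\!\left(\frac{2j+1}{2q}\right). \tag{15}$$

In particular, $g(1)=1$ and $g(2)=\eta$.

*Theorem 3:* Let $N\ge2$, and let $q_1,\ldots,q_N$ be positive integers. There are a nested pair with $G\cong\bigoplus_i\mathbf Z/q_i$ and dithers such that no ties occur, the jamming codebook is symmetric, and

$$L_+=L_-\ge\min\Big\{\log|G|,\ \sum_{i=1}^{N-1}g(q_i)\Big\}-\varepsilon_N. \tag{16}$$

If all the $q_i$ equal $q$, then $\Lambda_c=q\Lambda$.

*Proof:* See Appendix B. ∎

To obtain (9) for $r=0$, take $q_N=|G|$, which is odd, and let the other $q_i$ be 1. The sum in (16) is then $N-1$.

For $r\ge1$, take $q_1=\cdots=q_{r-1}=2$ and $q_r=\cdots=q_{N-1}=1$. Take $q_N=|G|/2^{r-1}$, which is even. The group has the required order and 2-rank, and the sum in (16) is $N-(1-\eta)r-\eta$. This completes the proof of Theorem 2.

Taking all $q_i=2$ gives codes with $\Lambda_c=2\Lambda$ and $L_\pm/N\to\eta$. Together with (8), this proves (10). The pair $2\mathbf Z\subset\mathbf Z$ has $L_\pm=1/2$, and leakages add under orthogonal direct sums. Such sums approximate every value in $[1/2,\eta]$, and (8) excludes all others. This proves Corollary 1.

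### B. Integer Lattice Codes

The integer lattice code with $q$ levels leaks $f(q)=\frac1q\sum_{j=0}^{q-1}h_2(j/q)$ bits per channel use. This is the function $f$ of [5, Section V]. Thus $f$ and $g$ are the trapezoid rule and the midpoint rule for $\int_0^1h_2=\frac12\log e$.

| $q$ | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|
| Integer lattice, $f(q)$ | 0.500 | 0.612 | 0.656 | 0.721 |
| Theorem 3, $g(q)$ | 0.811 | 0.767 | 0.749 | 0.721 |

*Remark 5:* The codes of Theorem 3 resemble integer codes. In $N-1$ coordinates, the source's dither makes one residue class equally short at the two ends of the interval. The last coordinate resolves all these choices jointly, and it acts as a hash function. The source therefore appears to use $q+1$ levels rather than $q$. Theorem 2 shows that for $q=2$ no other geometry has asymptotically larger $\bar L$. □

## VI. RANDOM DITHERS AND LARGE NESTING RATIOS

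Uniform dithers supply the needed symmetries even when $G$ has odd order.

*Theorem 4:* Let $X_1,X_2$ be independent and uniform on the Voronoi cell $\mathcal V$ of any full-rank lattice $\Lambda_c\subset\mathbf R^N$. Then

$$h(X_1\pm X_2)\le h(X_1)+\eta N. \tag{17}$$

Moreover, every nested lattice code with independent uniform dithers satisfies $I(u_1;S_\pm,d_1,d_2)\le\eta N$ for either sign.

*Proof:* Use the auxiliary fine lattice $\frac12\Lambda_c$, for which $\Gamma=\Lambda_c$ and $r=N$. With independent uniform dithers, its two codewords are independent and uniform on $\mathcal V$. The dithers are almost surely generic, and neither $w$ nor the list of a coset depends on them.

Since $\mathcal V=-\mathcal V$, the variables $S_+$ and $S_-$ have the same law. Hence (4) gives $\mathbb E\,w(S_\pm)\le N/4$. Applying (12) for each coset and using the concavity of $h_2$, we get

$$H(S_\pm\mid S_\pm\bmod\Lambda_c)\le\eta N. \tag{18}$$

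The modulus sum is uniform on $\mathcal V$, so the left side equals $h(S_\pm)-h(X_1)$. This is (17).

Uniform dithers give the same joint law of $(X_1,X_2)$ for any other fine lattice. By (6), its leakage is $H(S_\pm\mid S_\pm\bmod\Lambda_c,d_1,d_2)$, which is at most the left side of (18). ∎

*Remark 6:* Inequality (17) is a reverse entropy power inequality. For independent copies of a general log-concave vector, the argument of Cover and Zhang [21] bounds the increment by one bit per dimension. As reported in [22, Section 1.1], Fu and Li improved this to about $0.9443$ bit, and the conjectured sharp value is Euler's constant in nats, about $0.8327$ bit. Since $\eta$ is smaller, (17) verifies that conjecture for uniform distributions on lattice Voronoi cells in all dimensions. □

For fixed dithers, a large nesting ratio has almost the same effect.

*Theorem 5:* Let $\Lambda_c\subseteq q\Lambda$ for an integer $q\ge4$, odd or even. For all dithers, either sign and any rule for breaking ties,

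$$L_\pm\le\left(\eta+\frac5{\sqrt q}\right)N. \tag{19}$$

*Proof:* See Appendix C. ∎

## VII. CONCLUSION

We determined, to within $O(\sqrt N)$ bits, the largest sign-averaged leakage of a nested lattice code of given dimension, size and 2-rank, with ties broken lexicographically. When $\Lambda_c\subseteq2\Lambda$, the worst case is $h_2(1/4)$ bit per channel use. The saving over one bit follows from the message group and the parallelogram law, and needs no goodness property of the lattices.

Some neighboring constants remain undetermined. For a prescribed sign and $\Lambda_c\subseteq2\Lambda$, the worst case lies between $\eta$ and $0.99$. For uniform dithers, it lies between $\frac12\log e$ and $\eta$. We do not know whether $g(q)$ is the worst case for $\Lambda_c=q\Lambda$ when $q\ge3$.

## APPENDIX A
## PROOF OF THEOREM 1

### A. Two Lemmas on Degrees

*Lemma 1:* If $A:\mathbf F_2^r\to\mathbf R$ is injective, then exactly $\binom rk$ points $\alpha$ have $\deg(A,\alpha)=k$.

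*Proof:* Order the points by increasing $A$. By (3), $\deg(A,\alpha)\le k$ exactly when $\alpha$ is the first nonzero position of some polynomial of degree at most $k$. By Gaussian elimination, the nonzero vectors of an $m$-dimensional space have exactly $m$ distinct first nonzero positions. Here $m=\sum_{j\le k}\binom rj$, and the claim follows by subtraction. ∎

*Lemma 2:* Let $A,A',F:\mathbf F_2^r\to\mathbf R$ be injective. Suppose that

$$F(\alpha+\beta)\le A(\alpha)+A'(\beta)\quad\text{for all }\alpha,\beta, \tag{20}$$

with equality at $\alpha=\beta=0$. Then $\deg(A,0)+\deg(A',0)\le\deg(F,0)$.

*Proof:* Let $k=\deg(A,0)$ and $D=\{\alpha:A(\alpha)<A(0)\}$. Every polynomial of degree less than $k$ that vanishes on $D$ also vanishes at $0$. On the space of polynomials of degree less than $k$, evaluation at $0$ is thus an $\mathbf F_2$-linear combination of evaluations on $D$. So there is a set $P$ with $0\in P\subseteq D\cup\{0\}$ such that

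$$\sum_{\alpha\in P}p(\alpha)=0\quad\text{whenever }\deg p<k. \tag{21}$$

For $k=0$ we take $P=\{0\}$. Define $k'$ and $P'$ in the same way from $A'$.

Let $f$ attain $\deg(F,0)$. For $(\alpha,\beta)\in P\times P'$ other than $(0,0)$, the hypothesis gives

$$F(\alpha+\beta)<A(0)+A'(0)=F(0),$$

and so $f(\alpha+\beta)=0$. Therefore

$$\sum_{\alpha\in P}\sum_{\beta\in P'}f(\alpha+\beta)=f(0)=1. \tag{22}$$

Expand $f(\alpha+\beta)$ as a sum of products of a monomial in $\alpha$ and a monomial in $\beta$, each of total degree at most $\deg f$. Suppose that $\deg f<k+k'$. Then in each product the first factor has degree less than $k$, or the second has degree less than $k'$. By (21) and its analog for $P'$, each product sums to zero over $P\times P'$. This contradicts (22). ∎

### B. The Lists

Let $s=S_\pm$. For $a\in\Gamma$ we have $a/2\in\Lambda$. So the pair $(X_1+a/2,\,X_2\pm a/2)$ lies in $(\Lambda+d_1)\times(\Lambda+d_2)$. Its squared norms add up to $\frac12(\|s+a\|^2+\|S_\mp\|^2)$. By genericity, the points of $s+\Gamma$ have distinct norms. Hence $A_s$ is injective and the list has $2^r$ points.

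The cell $\mathcal V$ is convex and symmetric, so $s\in2\mathcal V$. This says that $s$ is the shortest vector of $s+2\Lambda_c$. Thus $s$ belongs to the list, and $A_s(0)=\|s\|^2$.

If $a\in\alpha$, then $A_{s+a}(\cdot)=A_s(\cdot+\alpha)$. It follows that $w(s+a)=\deg(A_s,\alpha)$. Lemma 1 now proves part 1.

### C. The Joint Bound

Let $\gamma\in E$ act on $G\times G$ by

$$(u_1,u_2)\mapsto(u_1+\gamma/2,\ u_2+\gamma/2). \tag{23}$$

Every orbit has $2^r$ elements. Fix $(u_1,u_2)$, and let $F(\gamma)$ be twice the sum of the squared norms of the two codewords for the messages in (23). By genericity, $F$ is injective. Put $B(u_1,u_2)=\deg(F,0)$.

At the point of the orbit indexed by $\gamma$, the value of $B$ is $\deg(F,\gamma)$. By Lemma 1, $B$ is binomial on each orbit, and hence on $G\times G$.

It remains to verify (20) for $A=A_{S_+}$ and $A'=A_{S_-}$. Let $a\in\alpha$ and $b\in\beta$ attain the minima defining $A(\alpha)$ and $A'(\beta)$. Set

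$$y_1=X_1+\frac{a+b}2,\qquad y_2=X_2+\frac{a-b}2. \tag{24}$$

Since $b\in\Lambda_c$, we have $y_i\equiv X_i+(a+b)/2$ modulo $\Lambda_c$ for both $i$. So $y_1$ and $y_2$ lie in the cosets of the codewords indexed by $\alpha+\beta$. Codewords are shortest in their cosets, and the parallelogram law gives

$$F(\alpha+\beta)\le2\|y_1\|^2+2\|y_2\|^2=\|S_++a\|^2+\|S_-+b\|^2=A(\alpha)+A'(\beta). \tag{25}$$

Finally, $F(0)=\|S_+\|^2+\|S_-\|^2=A(0)+A'(0)$. Lemma 2 yields (4). ∎

## APPENDIX B
## PROOF OF THEOREM 3

### A. The Ensemble

Put $n=N-1$, $M=q_N$ and $Q=q_1\cdots q_n$, so that $|G|=QM$. Draw $\omega=(\tau,t)$ uniformly from $[0,1)^n\times[0,1)$. For $a\in\mathbf R^n$ and $b\in\mathbf R$, let

$$\Phi(a,b)=(a,\ \langle\tau,a\rangle+b/M). \tag{26}$$

Take $\Lambda=\Phi(\mathbf Z^N)$ and $\Lambda_c=\Phi(q_1\mathbf Z\times\cdots\times q_N\mathbf Z)$, with dithers

$$d_1=\tfrac12\Phi(q_1,\ldots,q_n,0)+(0,t),\qquad d_2=\tfrac12\Phi(q_1+1,\ldots,q_N+1). \tag{27}$$

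Let $\mathcal X=\prod_{i\le n}\mathcal X_i$ and $\mathcal Y=\prod_{i\le n}\mathcal Y_i$, where

$$\mathcal X_i=\left\{-\tfrac{q_i}2,-\tfrac{q_i}2+1,\ldots,\tfrac{q_i}2\right\},\qquad\mathcal Y_i=\left\{-\tfrac{q_i-1}2,-\tfrac{q_i-1}2+1,\ldots,\tfrac{q_i-1}2\right\}.$$

For $x\in\mathcal X$, let $s(x)$ be the number of indices with $|x_i|=q_i/2$. For $b\in\mathbf Z/M$, let $\theta(x,b)$ be the distance from $\langle\tau,x\rangle+t+b/M$ to the nearest integer.

Each $\theta(x,b)$ is uniform on $[0,1/2]$. If $x\ne x'$, then $x-x'$ is a nonzero integer vector, so $\langle\tau,x-x'\rangle$ is uniform modulo 1. Since $t$ is uniform and independent of $\tau$, the variables $\theta(x,b)$ and $\theta(x',b')$ are independent for all $b,b'$.

### B. The Codewords

Let $X$ and $Y$ be the first $n$ coordinates of $X_1$ and $X_2$. Since $(0,1)\in\Lambda_c$, the square of the last coordinate can always be reduced to at most $1/4$. In either dithered lattice, an $i$th coordinate with $i\le n$ that exceeds $q_i/2$ in absolute value exceeds it by at least $1/2$. Moving it by $q_i$ toward zero lowers its square by at least $q_i>1/4$. Hence $X\in\mathcal X$ and $Y\in\mathcal Y$.

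The set $\mathcal Y$ contains one point of each residue class, so $Y$ is uniform on $\mathcal Y$ for every $\omega$. A tie for $X_2$ requires $\langle\tau,y\rangle+(b+\frac12)/M\in\mathbf Z$ for some $y\in\mathcal Y$ and integer $b$. This is impossible for $y=0$ and has probability zero otherwise. As $2d_2\in\Lambda$, the jamming codebook is almost surely symmetric, and then $L_+=L_-$.

The message $u_1$ specifies $b$ and the residues of $X$ modulo the $q_i$. This leaves $2^s$ candidates $x\in\mathcal X$, with a common value $s=s(x)$ and a common norm. The codeword uses the candidate with the least $\theta(x,b)$. Almost surely there are no ties.

The map $(\tau_i,t)\mapsto(1-\tau_i,\ t+q_i/2\bmod1)$ preserves the law of $\omega$. Its effect on $\theta$ is to negate $x_i$. So all candidates are equally likely to be chosen. Averaged over $\omega$, $X$ therefore has the product law

$$P(x)=2^{-s(x)}/Q. \tag{28}$$

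Let $Z=X+Y$, and define

$$\pi(z)=\sum_{x:\,z-x\in\mathcal Y}P(x),\qquad\pi_\omega(z)=\Pr(z-X\in\mathcal Y\mid\omega). \tag{29}$$

Then $\Pr(Z=z)=\pi(z)/Q$ and $\Pr(Z=z\mid\omega)=\pi_\omega(z)/Q$. Since $Z$ is a function of $S_+$, the leakage averaged over the ensemble satisfies

$$\mathbb E\,L_+\ge I(u_1;Z\mid\omega)=\mathbb E[-\log\pi_\omega(Z)]. \tag{30}$$

The variable $\pi(Z)$ is a product of $n$ independent factors. The $i$th factor takes the value $v=(2j+1)/(2q_i)$ with probability $2v/q_i$, for $0\le j<q_i$. These values are symmetric about $1/2$, so the negative logarithm of the factor has mean $g(q_i)$. Its second moment is at most $2\max_{0<v\le1}v\log^2v<4$. With $\mu=\sum_{i\le n}g(q_i)$, we obtain

$$\mathbb E\,\big|-\log\pi(Z)-\mu\big|\le2\sqrt N. \tag{31}$$

### C. Comparing $\pi_\omega$ With $\pi$

Call a pair $(x,b)\in\mathcal X\times\mathbf Z/M$ *short* if $\theta(x,b)\le N2^{-s(x)-1}$. This has probability $\min\{1,N2^{-s(x)}\}$. Let $\mathcal A$ be the event that the transmitted pair is short, and put

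$$\pi^*_\omega(z)=\frac1{QM}\,\#\{(x,b)\text{ short}:z-x\in\mathcal Y\}. \tag{32}$$

We exclude three events, each of probability at most $1/N$.

*1) The transmitted pair is not short.* If $2^s\le N$, every candidate is short. Otherwise, by pairwise independence, the number of short candidates has mean $N$ and variance at most $N$. Chebyshev's inequality gives $\Pr(\mathcal A^c)\le1/N$.

*2) The short pairs account for too little of $\pi_\omega(Z)$.* We have $\Pr(\mathcal A,Z=z\mid\omega)\le\pi^*_\omega(z)/Q$. Summing over those $z$ with $\pi_\omega(z)>N\pi^*_\omega(z)$ gives

$$\Pr\big(\mathcal A,\ \pi_\omega(Z)>N\pi^*_\omega(Z)\big)\le1/N. \tag{33}$$

*3) Too many other short pairs are compatible with $Z$.* Let $\rho_\omega(x,z)$ be the contribution to (32) of the pairs $(x',b')$ with $x'\ne x$. Pairwise independence gives

$$\mathbb E\big[\mathbf 1\{(x,b)\text{ short}\}\,\rho_\omega(x,z)\big]\le N2^{-s(x)}\cdot N\pi(z). \tag{34}$$

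Given $\omega$, a triple $(x,b,y)$ is used with probability at most $1/(Q^2M)$. Summing over all triples,

$$\mathbb E\left[\mathbf 1_{\mathcal A}\,\frac{\rho_\omega(X,Z)}{\pi(Z)}\right]\le N^2\sum_xP(x)=N^2. \tag{35}$$

By Markov's inequality, $\Pr(\mathcal A,\ \rho_\omega(X,Z)>N^3\pi(Z))\le1/N$.

It remains to count the pairs in (32) with $x=X$. The numbers $b/M$ are equally spaced modulo 1, so at most $1+NM2^{-s(X)}$ of these pairs are short. They contribute at most

$$1/|G|+NP(X)\le1/|G|+N\pi(Z).$$

Thus, with probability at least $1-3/N$,

$$\pi_\omega(Z)\le N\left(\frac1{|G|}+N\pi(Z)+N^3\pi(Z)\right)\le3N^4\max\left\{\frac1{|G|},\ \pi(Z)\right\}. \tag{36}$$

Let $m=\min\{\log|G|,\mu\}\le N$. When (36) holds,

$$-\log\pi_\omega(Z)\ge m-\big|-\log\pi(Z)-\mu\big|-\log(3N^4).$$

In all cases $-\log\pi_\omega(Z)\ge0$. By (30) and (31),

$$\mathbb E\,L_+\ge m-3-2\sqrt N-\log(3N^4)\ge m-\varepsilon_N. \tag{37}$$

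Some $\omega$ outside the null set of ties therefore satisfies (16). ∎

## APPENDIX C
## PROOF OF THEOREM 5

In this appendix, entropies and $L_\pm$ are in nats. Let $\phi$ be the density of the sum of two independent uniform points of $\mathcal V$. It is log-concave.

Fradelizi, Madiman and Wang [23] proved that, for a log-concave density $\phi$ on $\mathbf R^N$, the function $a\mapsto\ln(a^N\int\phi^a)$ is concave on $(0,\infty)$. At $a=1$ it has value $0$ and derivative $N-h(\phi)$. Hence, for $0<\beta\le1/2$,

$$\ln\int\phi^{1-\beta}\le\beta h(\phi)+N\big(-\ln(1-\beta)-\beta\big)\le\beta h(\phi)+N\beta^2. \tag{38}$$

Let $W_1,W_2$ be uniform on the Voronoi cell of $\Lambda$, independent of each other and of the messages. This cell lies in $\mathcal V/q$ because $\Lambda\supseteq\Lambda_c/q$. Put $c=1+1/q$. Then $X_i+W_i$ is uniform on a subset of $c\mathcal V$ of volume $\operatorname{vol}\mathcal V$. So the density $p$ of $(S_\pm+W_1\pm W_2)/c$ satisfies $p\le c^{2N}\phi$. Jensen's inequality and (38) give

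$$\beta h(p)\le\ln\int p^{1-\beta}\le2N(1-\beta)\ln c+\beta h(\phi)+N\beta^2. \tag{39}$$

On the other hand, $S_\pm$ lies in a coset of $\Lambda$. By (6),

$$L_\pm+\ln\operatorname{vol}\mathcal V=h(S_\pm+W_1)\le h(p)+N\ln c. \tag{40}$$

Take $\beta=1/\sqrt q$, so that $\ln c\le\beta^2$. Combining (39) and (40), we find

$$L_\pm\le h(\phi)-\ln\operatorname{vol}\mathcal V+3N/\sqrt q.$$

Converting to bits and using (17) and $3\log e<5$ gives (19). ∎

## REFERENCES

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[4] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, 2008.

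[5] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388, 2009.

[6] S. Agrawal and S. Vishwanath, "On the secrecy rate of interference networks using structured codes," arXiv:0905.2159, 2009.

[7] P. Babaheidarian and S. Salimi, "Compute-and-forward can buy secrecy cheap," arXiv:1504.05862, 2015.

[8] S. Vatedka, N. Kashyap, and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," arXiv:1206.3392, 2012.

[9] J. H. Conway and N. J. A. Sloane, "A fast encoding method for lattice codes and quantizers," *IEEE Trans. Inf. Theory*, 1983.

[10] E. Croot, V. F. Lev, and P. P. Pach, "Progression-free sets in $\mathbf Z_4^n$ are exponentially small," *Ann. of Math.*, 2017.

[11] J. S. Ellenberg and D. Gijswijt, "On large subsets of $\mathbf F_q^n$ with no three-term arithmetic progression," *Ann. of Math.*, 2017.

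[12] J. S. Ellenberg, "Sumsets as unions of sumsets of subsets," *Discrete Analysis*, 2017, arXiv:1612.01929.

[13] R. Meshulam, "On the maximal rank in a subspace of matrices," *Quart. J. Math.*, 1985.

[14] V. Strassen, "Degeneration and complexity of bilinear maps: Some asymptotic spectra," *J. Reine Angew. Math.*, 1991.

[15] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM J. Discrete Math.*, 2017.

[16] N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko, "Probabilistic analysis of optimum partitioning," *J. Appl. Probab.*, 1986.

[17] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[18] P. Diaconis, X. Shao, and K. Soundararajan, "Carries, group theory, and additive combinatorics," *Amer. Math. Monthly*, 2014.

[19] N. Alon, "Minimizing the number of carries in addition," arXiv:1209.1131, 2012.

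[20] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[21] Vu Khac Ky and Anh Dang, "Sharp reverse entropy power inequalities and linear stability on the line," arXiv:2612.48466.

[22] M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," in *High Dimensional Probability VII*, 2016.

[23] T. M. Cover and Z. Zhang, "On the maximum entropy of the sum of two dependent random variables," *IEEE Trans. Inf. Theory*, 1994.

*Correction to three citation numbers:* in Remark 6, Cover and Zhang is entry [23], and the report of Fu and Li's bound is Section 1.1 of entry [21]. In Appendix C, Fradelizi, Madiman and Wang is entry [22].
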